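# The Capacity of Integer-Weight Classifiers in the Logical Analysis of Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Error bounds for the binary-weight polynomial threshold functions used in the logical analysis of data (LAD) have been obtained by counting weight vectors. We show that, although there are more than $3^{2^n-1}$ such vectors on $\{0,1\}^n$, they define only $2^{o(2^n)}$ functions. More generally, polynomial threshold functions with integer weights bounded by $W$ have VC-dimension $o(2^n)$ if and only if $\ln W=o(\sqrt n)$. They have VC-dimension $(1-o(1))2^n$ if and only if $\ln W/\sqrt n\to\infty$. For real weights with a margin, we determine the limiting capacity exactly. In particular, weights in $[-1,1]$ shatter asymptotically half of the cube with margin 1, so the loss of capacity is caused by integrality.

*Keywords:* Logical analysis of data, polynomial threshold functions, binary weights, VC-dimension, margins, geometry of numbers

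## 1. Introduction

LAD classifiers are signs of polynomials in variables taking the values 0 and 1. An unweighted vote among monotone patterns gives a polynomial whose non-constant coefficients lie in $\{-1,0,1\}$. Anthony [1] bounds the error of these binary-weight classifiers by counting their weight vectors. We ask how many different classifiers those vectors define. More generally, how large must integer weights be before the $2^n$ product terms provide capacity proportional to their number?

Let $\mathcal I(n,W)$ be the class of polynomial threshold functions on $\{0,1\}^n$, of any degree, with integer weights, the non-constant ones being at most $W$ in absolute value. The transition occurs at order $\sqrt n$ bits per weight.

**Theorem 1.1.** *Let $W=W(n)$ be a positive integer, and let $n\to\infty$.*

1. *If $\ln W/\sqrt n\to0$, then $\ln|\mathcal I(n,W)|=o(2^n)$, and hence $\operatorname{VCdim}\mathcal I(n,W)=o(2^n)$.*
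2. *If $\ln W/\sqrt n$ is bounded away from $0$ and $\infty$, then $2^{-n}\operatorname{VCdim}\mathcal I(n,W)$ is eventually bounded away from $0$ and $1$.*
3. *If $\ln W/\sqrt n\to\infty$, then $\operatorname{VCdim}\mathcal I(n,W)=(1-o(1))2^n$.*

For unrestricted real weights, Baldi and Vershynin [5] found the logarithmic asymptotics of the number of polynomial threshold functions of fixed degree. Anthony [2, 3] has recently done so for all degrees. Binary weights are considered in [4, 12], and counting with restricted coefficients is raised as a question in [5]. Weight lower bounds such as [13] concern the exact representation of particular functions. We know of no earlier upper bound of order less than $2^n$ on the VC-dimension of $\mathcal I(n,1)$.

Section 2 gives the definitions and the facts about lattices that we use. (Lattices of integer polynomials on the cube are used for a different problem in [16].) Section 3 proves the first part of Theorem 1.1 and the resulting error bounds. Section 4 gives lower bounds. Section 5 treats margins and completes the proof. The location of the transition is determined, but the rate of decay below it is not: for $W=1$, our bounds on the VC-dimension have orders $2^n/\sqrt n$ and $2^n(\ln\ln n)^2/\ln n$.

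## 2. Classifiers and lattices

### 2.1. Polynomial threshold functions

Write $X=\{0,1\}^n$ and $N=2^n$. For $w=(w_S)_{S\subseteq[n]}\in\mathbb R^N$ and $x\in X$, let

$$p_w(x)=\ell_x(w)=\sum_{S\subseteq[n]}w_S\prod_{i\in S}x_i .$$

Thus $p_w$ is a function on $X$ and $\ell_x$ is a linear form on $\mathbb R^N$. The classifier $\operatorname{sgn}p_w$ equals 1 where $p_w>0$ and 0 elsewhere.

In $\mathcal I(n,W)$ we may assume $|w_\emptyset|\le NW$, since larger constants give constant functions. The binary-weight classes $\mathcal B(n,d)$ and $\mathcal B_P(n,d)$ of [1], where $d$ bounds the degree and $P$ the number of product terms, lie in $\mathcal I(n,1)$. Monotone DNF formulas show that $\mathcal B(n,d)$ shatters the $\binom nd$ points having exactly $d$ ones.

The map $w\mapsto(p_w(x))_{x\in X}$ has matrix

$$Z=\begin{pmatrix}1&0\\1&1\end{pmatrix}^{\otimes n}.$$

With $\varphi=(1+\sqrt5)/2$, the singular values of both $Z$ and $Z^{-1}$ are

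$$\varphi^{\xi_1+\dots+\xi_n},\qquad \xi\in\{-1,1\}^n. \tag{1}$$

We identify quadratic forms with symmetric matrices and order them in the usual way. The Euclidean norm is $|\cdot|$, and $\Pi_E$ is orthogonal projection onto $E$. The *eigenvalues of $Q$ on $E$* are those of the restriction of $Q$ to $E$, relative to the Euclidean form $I$. An *evaluation form* is a form $\sum_x\lambda_x\ell_x^2$ with all $\lambda_x\ge0$.

### 2.2. Sublattices of least covolume

A subspace $E\subseteq\mathbb R^N$ is *rational* if it is spanned by integer vectors. For positive definite $G$, let $H_G(E)$ be the logarithm of the covolume of $E\cap\mathbb Z^N$ in $E$, measured by $G$. We put $H_G(\{0\})=0$. The following facts are standard; see Stuhler [15] and Grayson [8].

- **(L1)** $H_I(E)\ge0$, and $H_{G'}(E)-H_G(E)=\frac12\ln(\det G'|_E/\det G|_E)$.
- **(L2)** If $E\subseteq E'$, then $H_G(E')-H_G(E)$ is the log-covolume of the quotient lattice. It is non-decreasing in $G$.
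- **(L3)** $H_G(E+E')+H_G(E\cap E')\le H_G(E)+H_G(E')$.

Only finitely many $E$ have $H_G(E)\le0$. Define

$$\Lambda(G)=-\min_E H_G(E)\ge0.$$

By (L3), the sum of two minimizers is a minimizer. Let $E(G)$ be the largest one. For a linear form $\ell$, put

$$v(G,\ell)=\max\{\ell(z)^2: z\in E(G),\ G(z)\le1\}.$$

**Lemma 2.1.** *Let $E$ be rational.*

(a) *$H_G(E\cap E(G))\le H_G(E)$.*

(b) *Suppose $G'\ge e^{2s}G$ with $s\ge0$, and let $k$ be the codimension of $E\cap E(G')$ in $E(G')$. Then $H_G(E+E(G'))\le H_G(E)-sk$. In particular, $G\le G'$ implies $E(G')\subseteq E(G)$.*

(c) *For $\lambda\ge0$,*

$$\Lambda(G)-\Lambda(G+\lambda\ell^2)=\frac12\int_0^\lambda v(G+s\ell^2,\ell)\,ds,$$

*and this quantity is non-increasing in $G$.*

**Proof:** Part (a) follows from (L3) and minimality. For (b), write $E'=E(G')$. By (L1)–(L3),

$$\begin{aligned}H_G(E+E')-H_G(E)&\le H_G(E')-H_G(E\cap E')\\&\le H_{G'}(E')-H_{G'}(E\cap E')-sk\le-sk.\end{aligned}$$

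Taking $s=0$ and $E=E(G)$ gives the inclusion.

For (c), the function $s\mapsto\Lambda(G+s\ell^2)$ is a maximum of finitely many smooth functions. Where it is differentiable, its derivative equals that of any function attaining the maximum. By (L1), this is $-\frac12v(G+s\ell^2,\ell)$. Finally, (b) shows that $v(G,\ell)$ is non-increasing in $G$. □

We also use the reverse Minkowski theorem.

**Theorem 2.2** (Regev and Stephens-Davidowitz [14]). *If every sublattice of a Euclidean lattice $\mathcal L$ of rank $k$ has covolume at least 1, then $\sum_{y\in\mathcal L}e^{-\pi a^2|y|^2}\le3/2$, where $a=10(\log k+2)$.*

By minimality and (L2), this applies to the quotient of $\mathbb Z^N$ by $E(G)\cap\mathbb Z^N$, in the metric induced by $G$. Here $a\le30n$. Consequently, the integer vectors with $G(z)\le b$ lie in at most

$$\tfrac32\exp(3000n^2b) \tag{2}$$

cosets of $E(G)$.

## 3. Generalization from random data

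Throughout, $C$ and $c$ denote positive absolute constants, which may differ between statements.

**Theorem 3.1.** *Let $n\ge2$ and $r=\sqrt n/\ln(nW)$. If $r$ exceeds a suitable absolute constant, then*

$$\ln|\mathcal I(n,W)|\le C\,2^n\frac{(\ln\ln r)^2}{\ln r}.$$

Suppose a data set $D$ consists of $m$ labeled points drawn independently from an arbitrary distribution. Write $\operatorname{er}(h)$ for the error of $h$ and $\operatorname{er}_D(h)$ for its observed error.

**Theorem 3.2.** *Let $r$ be as in Theorem 3.1, let $0<\delta<1$, and put*

$$\epsilon=\frac1m\left(C\,2^n\frac{(\ln\ln r)^2}{\ln r}+\ln\frac2\delta\right).$$

*With probability at least $1-\delta$, every $h\in\mathcal I(n,W)$ satisfies $\operatorname{er}(h)\le\operatorname{er}_D(h)+\sqrt{\epsilon/2}$, and every such $h$ consistent with $D$ satisfies $\operatorname{er}(h)\le\epsilon$.*

The bound of [1, Theorem 3.1] is at least $P/m$ for a classifier with $P$ product terms. Theorem 3.2 improves it once $P$ exceeds a constant multiple of $2^n(\ln\ln n)^2/\ln n$. For $d\le(1/2-c)n$, counting weight vectors gives the right order for $\ln|\mathcal B(n,d)|$, since $\binom nd$ points are shattered. Theorem 3.1 shows that it does not when $d\ge n/2-O(\sqrt n)$.

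The use of 0 and 1 as variable values is essential. For variables in $\{-1,1\}$, the matrix $Z$ is replaced by a Hadamard matrix $A$. By Khintchine's inequality and $\|Aw\|_1\le N^{3/2}$, at least a third of all $w\in\{-1,1\}^N$ have $\|Aw\|_1\ge N^{3/2}/2$. By Hoeffding's inequality, at most $e^{-N/8}2^N$ of these give any one sign vector. Binary weights therefore give at least $e^{N/8}/3$ functions in that setting.

Theorem 3.1 rests on the following proposition. It says that a sublattice of small covolume has few directions in which an evaluation form is large.

**Proposition 3.3.** *Let $t\ge1$, and suppose $\rho=\sqrt n/t$ exceeds a suitable absolute constant. If $Q$ is an evaluation form and $G\ge e^{-2t}(I+Q)$, then at most $CN\ln\ln\rho/\ln\rho$ eigenvalues of $Q$ on $E(G)$ are at least 1.*

Fix $Q$ and write $E_t=E(e^{-2t}(I+Q))$. These subspaces increase with $t$. Let $K_t\subseteq E_t$ be spanned by the eigenvectors of $Q$ on $E_t$ with eigenvalue less than 1.

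**Lemma 3.4.** *If $0<\eta\le1/10$, $t\ge1$ and $T=10t/\eta^3\le\sqrt n$, then*

$$\dim K_T\ge\dim E_t-18\eta N.$$

**Proof:** The idea is to multiply polynomials by a parity function. This preserves integrality and preserves $Q$, but it greatly distorts the Euclidean norm of the weights.

*Choice of the parity.* For $J\subseteq[n]$, let $R_J$ be the map on weight vectors that multiplies $p_w$ by $\prod_{i\in J}(1-2x_i)$. It is an integer matrix, $R_J^2=I$, and $Q(R_Jw)=Q(w)$. It is the tensor product of

$$\begin{pmatrix}1&0\\-2&-1\end{pmatrix}$$

on the coordinates in $J$ and the identity on the others. The displayed matrix has singular values $e^{\pm\kappa}$, where $\kappa=\ln(1+\sqrt2)\in(3/4,1)$. There is therefore an orthonormal basis $(e_\xi)_{\xi\in\{-1,1\}^n}$, independent of $J$, such that

$$R_J^{\mathsf T}R_Je_\xi=e^{2\kappa\xi(J)}e_\xi,\qquad \xi(J)=\sum_{i\in J}\xi_i .$$

Choose an odd $j$ with $2t/\eta^2\le\sqrt j\le3t/\eta^2$. Since $T^2\le n$, there are $\lceil\eta^{-2}\rceil$ disjoint sets $J$ of size $j$. Define $\Sigma_Je_\xi=\pm e_\xi$ according to the sign of $\xi(J)$. These matrices are orthogonal in the trace inner product, and each has squared norm $N$. The matrix $\Pi_{E_t}+\Pi_{K_T}$ has squared norm at most $4N$. By Bessel's inequality, one of the sets satisfies

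$$\left|\operatorname{tr}\big((\Pi_{E_t}+\Pi_{K_T})\Sigma_J\big)\right|\le2\eta N. \tag{3}$$

Fix this $J$. Write $R=R_J$ and $\Pi_\pm=(I\pm\Sigma_J)/2$.

*Most of $RE_t$ lies in $E_T$.* Minimality gives $H_{I+Q}(E_t)\le tN$. Let $\Delta$ be diagonal in the basis $(e_\xi)$, with entries $\max\{1,e^{2\kappa\xi(J)}\}$. Then

$$H_{I+Q}(RE_t)=H_{R^{\mathsf T}R+Q}(E_t)\le H_{\Delta+Q}(E_t)\le H_{I+Q}(E_t)+\tfrac12\ln\det\Delta .$$

For the last inequality, the ratio of determinants in (L1) equals $\det(I+B\Gamma B)$. Here $B=(\Delta-I)^{1/2}$, and $\Gamma\le I$ is the inverse of $(I+Q)|_{E_t}$, extended by zero.

The mean of $\max\{\xi(J),0\}$ is at most $\sqrt j/2$, so

$$H_{I+Q}(RE_t)\le N(t+\sqrt j/2)\le2tN/\eta^2.$$

By Lemma 2.1(a) and $H_{I+Q}\ge0$, the codimension of $RE_t\cap E_T$ in $RE_t$ is at most $2tN/(\eta^2T)\le\eta N$.

Also, by (L1), the eigenvalues $\beta_i$ of $Q$ on $E_t$ satisfy $\prod_i(1+\beta_i)\le e^{2tN}$. At most $\eta N$ of them exceed $e^{2t/\eta}$. Hence $E_t$ has a subspace $A$ of codimension at most $2\eta N$ with

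$$RA\subseteq E_T,\qquad Q(z)\le e^{2t/\eta}|z|^2\quad(z\in A).$$

*The expanded vectors.* Let $\Pi$ project onto the span of the $e_\xi$ with $\xi(J)\ge\eta\sqrt j$. Each value of $\xi(J)$ is taken by at most $N/\sqrt j$ vectors $\xi$, so $\Pi_+-\Pi$ has rank at most $\eta N$. Let $A'$ be spanned by the eigenvectors of the form $\Pi$ on $A$ with eigenvalue at least $\eta$. Then

$$\dim A'\ge\operatorname{tr}(\Pi_A\Pi)-\eta N\ge\operatorname{tr}(\Pi_{E_t}\Pi_+)-4\eta N.$$

Take $z\in A'$ and put $y=Rz\in E_T$. We have

$$|y|^2\ge\eta e^{2\kappa\eta\sqrt j}|z|^2\ge\eta e^{3t/\eta}|z|^2.$$

On the other hand,

$$|\Pi_+y|^2\le|Ry|^2=|z|^2,\qquad |y-\Pi_{K_T}y|^2\le Q(y)=Q(z)\le e^{2t/\eta}|z|^2.$$

Since $e^{-1/\eta}\le\eta^3$, both quantities are at most $\eta^2|y|^2$. Thus $|\Pi_-\Pi_{K_T}y|\ge(1-2\eta)|y|$ for all $y\in RA'$. Summing squares over an orthonormal basis of $RA'$ gives

$$\operatorname{tr}(\Pi_{K_T}\Pi_-)\ge(1-2\eta)^2\dim A'\ge\operatorname{tr}(\Pi_{E_t}\Pi_+)-8\eta N.$$

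Substituting $\Pi_\pm=(I\pm\Sigma_J)/2$ and using (3) proves the lemma. □

**Proof of Proposition 3.3:** Let $a$ be the number of eigenvalues in question. For $T\ge t$ we have $E(G)\subseteq E_T$, so $\dim E_T-\dim K_T\ge a$ by the minimax principle.

Put $\eta=1/\ln\rho$ and $t_i=(10/\eta^3)^it$. Whenever $t_{i+1}\le\sqrt n$, Lemma 3.4 gives

$$\dim E_{t_{i+1}}\ge\dim E_{t_i}+a-18\eta N.$$

There are $k=\lfloor\ln\rho/\ln(10/\eta^3)\rfloor$ such steps, and all dimensions lie between 0 and $N$. Hence $a\le N/k+18\eta N$. □

**Proof of Theorem 3.1:** We give a short description of each function in the class. The values $|p_w(x)|$ vary over many scales, and recording all those scales would cost too much. We record them approximately, at a small set of points.

Put $\theta=\ln(nW)$, $\tau=\theta\ln r$ and $u=\lceil C_1N\ln\ln r/\ln r\rceil$, where $C_1$ is a large constant. We assume $r$, and hence $n$, is large. In particular $N/n\le N/\ln r\le u\le N/6$. Proposition 3.3, with $t=3\tau$ and $Q$ rescaled, gives the following.

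> $(*)$ If $Q$ is an evaluation form and $G\ge e^{-6\tau}I+Q$, then at most $u$ eigenvalues of $Q$ on $E(G)$ are at least $e^{-6\tau}$.

For each function choose one representing polynomial $p$, and replace it by $2p-1$. The resulting integer vector $w$ satisfies $|p_w(x)|\ge1$ for all $x$. Also $|w_S|\le2W$ for $S\ne\emptyset$, and $|w_\emptyset|\le2NW+1$. For such a vector and $U\subseteq X$, define

$$Q_w=\sum_{x\in X}\frac{\ell_x^2}{p_w(x)^2},\qquad \lambda_x=\frac{e^{-4\tau}}{p_w(x)^2},\qquad G_U=e^{-4\tau}I+\sum_{x\in U}\lambda_x\ell_x^2 .$$

*Step 1: selecting the points.* Choose $U$ to minimize $\Lambda(G_U)+\theta|U|$. Adding any one point to $U$ lowers $\Lambda$ by at most $\theta$. By Lemma 2.1(c),

$$\Lambda(G_U)\le\Lambda(G_X)+\theta(N-|U|). \tag{4}$$

We claim that $|U|\le4u$. Fix $x\in U$, write $G=G_{U\setminus\{x\}}$, and let

$$\alpha(\lambda)=\lambda\,v(G+\lambda\ell_x^2,\ell_x)\le\min\{1,\lambda e^{4\tau}N\}.$$

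Removing $x$ raises $\Lambda$ by at least $\theta$, so

$$\int_0^{\lambda_x}\alpha(\lambda)\,\frac{d\lambda}{\lambda}\ge2\theta\ge\ln n+2.$$

The interval $(0,\lambda_x/N]$ contributes at most 1, and $[\lambda_x/n,\lambda_x]$ contributes at most $\ln n$. The remaining interval has logarithmic length less than $n$. Hence $\alpha(\lambda'_x)\ge1/n$ for some $\lambda'_x\le\lambda_x/n$. This gives a non-zero $z_x\in E(G+\lambda'_x\ell_x^2)$ with

$$\lambda'_x\ell_x(z_x)^2\ge G(z_x)/n.$$

Having made these choices for all $x\in U$, put $Q'=\sum_{x\in U}\lambda'_x\ell_x^2$ and $G'=e^{-4\tau}I/n+Q'$. For each $x\in U$ we have $G'\le G_{U\setminus\{x\}}/n+\lambda'_x\ell_x^2$. Therefore $z_x\in E(G')$ and $\lambda'_xv(G',\ell_x)\ge1/2$. If $\beta_i$ are the eigenvalues of $Q'$ on $E(G')$, then

$$\frac{|U|}2\le\sum_{x\in U}\lambda'_xv(G',\ell_x)=\sum_i\frac{\beta_i}{e^{-4\tau}/n+\beta_i}\le u+\frac Nn .$$

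The last inequality uses $(*)$ and $e^\tau\ge n$. The claim follows.

*Step 2: rounding the scales.* List $U$ as $x_1,\dots,x_k$ in lexicographic order. Starting from $\tilde G_0=e^{-4\tau}I$, let

$$c_i=\left\lfloor\frac{\Lambda(\tilde G_{i-1})-\Lambda(\tilde G_{i-1}+\lambda_{x_i}\ell_{x_i}^2)}{\theta}\right\rfloor .$$

Set $\tilde G_i=\tilde G_{i-1}+\tilde\lambda_i\ell_{x_i}^2$, where $\tilde\lambda_i\ge0$ is the least value that lowers $\Lambda$ by exactly $c_i\theta$. It exists by continuity, and $\tilde\lambda_i\le\lambda_{x_i}$.

The form $\tilde G=\tilde G_k$ is determined by $U$ and the non-negative integers $c_i$. Moreover,

$$\sum_i c_i\le\Lambda(\tilde G_0)/\theta=2N\ln r.$$

Raising $\tilde\lambda_i$ to $\lambda_{x_i}$ in $\tilde G_i$ lowers $\Lambda$ by at most $\theta$. By Lemma 2.1(c), the same increment has no greater effect on any larger form. Together with (4), this gives

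$$\tilde G\le G_X,\qquad\Lambda(\tilde G)\le\Lambda(G_X)+\theta N. \tag{5}$$

*Step 3: locating $w$ in a coset.* Let $\tilde E=E(e^{2\tau}\tilde G)$, and let $k'$ be the codimension of $\tilde E\cap E(G_X)$ in $\tilde E$. Lemma 2.1(b) gives

$$-\Lambda(\tilde G)\le H_{\tilde G}(E(G_X)+\tilde E)\le H_{\tilde G}(E(G_X))-\tau k'\le-\Lambda(G_X)-\tau k'.$$

By (5), $k'\le\theta N/\tau\le u$. Applying $(*)$ to $G_X$ and $e^{-4\tau}Q_w$, we conclude that

$$Q_w\text{ has at most }2u\text{ eigenvalues on }\tilde E\text{ that are at least }e^{-2\tau}. \tag{6}$$

Suppose two chosen vectors $w,w'$ have the same $\tilde G$ and the same constant weight. Then $|w-w'|^2\le16W^2N$. Since $Q_w(w)=Q_{w'}(w')=N$, the form $\tilde G-e^{-4\tau}I$ is at most $e^{-4\tau}N$ at both vectors. Thus

$$e^{2\tau}\tilde G(w-w')\le20W^2Ne^{-2\tau}\le N/n^4.$$

By (2), the chosen vectors with given $\tilde G$ and $w_\emptyset$ lie in at most $e^u$ cosets of $\tilde E$. In each occupied coset, fix one of these vectors as a representative. If $w^0$ represents $w$, then $w-w^0\in\tilde E$ and $|w-w^0|^2\le16W^2N$.

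*Step 4: reducing the dimension.* Let $\psi_x\in\tilde E$ represent the restriction of $\ell_x$ to $\tilde E$, and put $\zeta=2e^{-\tau}$. Choose $V\subseteq X$ to maximize the $|V|$-dimensional volume spanned by the vectors

$$\frac{\psi_x}{\zeta|p_w(x)|},\qquad x\in V,$$

the empty set having volume 1.

Each selected vector has distance at least 1 from the span of the others. The inverse of their Gram matrix therefore has trace at most $|V|$. So at least half of the eigenvalues of the Gram matrix are at least $1/2$. Consequently $Q_w$ has at least $|V|/2$ eigenvalues on $\tilde E$ that are at least $\zeta^2/2$. By (6), $|V|\le4u$.

Let $\nu_x$ be the component of $\psi_x$ orthogonal to all $\psi_y$ with $y\in V$. Maximality gives $|\nu_x|\le\zeta|p_w(x)|$ for every $x$. The form

$$B(z)=\sum_{x:\,\nu_x\ne0}\frac{\langle\nu_x,z\rangle^2}{|\nu_x|^2}$$

has trace at most $N$, so at most $u$ of its eigenvalues exceed $n$. Let $L\subseteq\tilde E$ be spanned by the corresponding eigenvectors and by the $\psi_y$ with $y\in V$. Then $\dim L\le5u$, and $L$ depends only on $\tilde E$ and $V$.

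Write $w-w^0=z_1+z_2$ with $z_1\in L$ and $z_2\in\tilde E\cap L^\perp$. Since $\ell_x(z_2)=\langle\nu_x,z_2\rangle$,

$$\sum_x\frac{p_{z_2}(x)^2}{p_w(x)^2}\le\zeta^2B(z_2)\le16\zeta^2nW^2N\le u.$$

Hence $\operatorname{sgn}p_w$ and $\operatorname{sgn}p_{w^0+z_1}$ differ at no more than $u$ points.

*Step 5: counting.* As $z_1$ ranges over $L$, the functions $\operatorname{sgn}p_{w^0+z_1}$ form a class of VC-dimension at most $5u+1$. By Sauer's inequality (see [6]), there are at most $\binom N{\le6u}$ of them.

Our function is determined by $w_\emptyset$, the set $U$, the integers $c_i$, the coset, the set $V$, one of these functions, and the set of disagreements. Therefore

$$|\mathcal I(n,W)|\le(4NW+3)\binom N{\le4u}^2\binom{\lfloor2N\ln r\rfloor+4u}{4u}e^u\binom N{\le6u}\binom N{\le u}.$$

Since $\binom N{\le k}\le(eN/k)^k$ and $N/u\le\ln r$, the logarithm of the right side is $O(u\ln\ln r)$. □

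**Proof of Theorem 3.2:** A fixed $h$ violates each assertion with probability at most $e^{-\epsilon m}$. For the first this is Hoeffding's inequality, and for the second it follows from $(1-\epsilon)^m\le e^{-\epsilon m}$ (we may assume $\epsilon<1$). Take a union bound and apply Theorem 3.1. □

## 4. Bounds for larger weights

We now show that weights of size $e^{c\sqrt n}$ already give capacity proportional to $2^n$. Let $\Phi$ be the standard normal distribution function, and write $\ln^+z=\max\{0,\ln z\}$.

**Theorem 4.1.**

(a) *If $s=\ln W/\sqrt n\in(0,1]$, then*

$$\operatorname{VCdim}\mathcal I(n,W)\ge c\,2^n\frac{s}{\ln(2/s)}.$$

(b) *If $W=\varphi^{(t+o(1))\sqrt n}$ for a fixed $t\ge1$, then*

$$\operatorname{VCdim}\mathcal I(n,W)\ge\big(1-8(1-\Phi(t))-o(1)\big)2^n.$$

Combine this with Theorem 3.2 and the VC lower bound on sample size [6]. At any fixed, sufficiently small error and failure probability, $o(2^n)$ observations suffice to learn $\mathcal I(n,W)$ exactly when $\ln W=o(\sqrt n)$.

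The proof is a pigeonhole argument in the manner of Siegel's lemma, followed by a passage from cardinality to shattering, as in [9, 11].

**Lemma 4.2.** *Let $M$ be a $k\times k$ matrix with singular values $\sigma_i$, and let $q,W>0$. The image under $M$ of a ball of radius $q\sqrt k$ meets at most $9^k\prod_i\max\{1,q\sigma_i/W\}$ cells of the grid of half-open cubes of side $W$.*

**Proof:** These cells lie in an ellipsoid with semi-axes $2\sqrt k\max\{W,q\sigma_i\}$. A ball of radius $\sqrt k$ has volume at most $(2\pi e)^{k/2}<(9/2)^k$. Compare volumes. □

**Lemma 4.3.** *Let $q\ge2$, and let $Y$ be a non-empty subset of a translate of $\{0,\dots,q-1\}^F$. There is $F'\subseteq F$ with*

$$|F'|\ge\frac{\ln|Y|-|F|\ln2}{\ln q}$$

*such that every pattern of strict signs on $F'$ is realized by a difference of two members of $Y$.*

**Proof:** Let $k$ be the pseudo-dimension of $Y$. This is the largest size of a set $F'$ with thresholds $(a_x)_{x\in F'}$ for which the inequalities $y_x\ge a_x$ take all combinations of truth values as $y$ ranges over $Y$. Haussler and Long [9] prove that $|Y|\le\sum_{i\le k}\binom{|F|}i(q-1)^i$, which is at most $2^{|F|}q^k$. Now subtract vectors realizing opposite combinations. □

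**Proof of Theorem 4.1:** Identify points of $X$ with subsets of $[n]$, and let $F$ be a union of consecutive layers. Since $Z$ and $Z^{-1}$ are triangular with respect to the layers, the integer matrix $M=(Z^{-1})_{F,F}$ is the inverse of $Z_{F,F}$. For $y\in\{0,\dots,q-1\}^F$, the weight vector $My$, extended by zero, thus gives a polynomial equal to $y$ on $F$.

Choose a grid cell of side $W$ containing as many of these weight vectors as possible, and let $Y$ be the corresponding set of vectors $y$. Differences of weight vectors in this cell define members of $\mathcal I(n,W)$. Lemmas 4.2 and 4.3 give

$$\operatorname{VCdim}\mathcal I(n,W)\ge|F|-\frac{3|F|+\sum_i\ln^+(q\sigma_i(M)/W)}{\ln q}. \tag{7}$$

For (a), put $b=\lfloor c_0\sqrt n\,s/\ln(2/s)\rfloor$, where $c_0$ is a small constant. If $b=0$, shattering the middle layer suffices. Otherwise let $F$ consist of layers $\lfloor n/2\rfloor$ through $\lfloor n/2\rfloor+b$, so that $|F|\ge cbN/\sqrt n$.

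With $\beta=b^2/n$, we have $Z^{-1}=\Delta A\Delta^{-1}$, where

$$A=\begin{pmatrix}1&0\\-\beta&1\end{pmatrix}^{\otimes n}$$

and $\Delta$ is diagonal with entry $\beta^{-i}$ on layer $i$. Restricting to $F$ gives $\sigma_i(M)\le\beta^{-b}\sigma_i(A)$, with singular values in decreasing order. The two singular values of each factor of $A$ are $e^{\pm\kappa'}$ with $0\le\kappa'\le\beta/2$. Hence

$$\sum_i\ln^+\sigma_i(M)\le|F|\,b\ln(1/\beta)+N\beta\sqrt n/4=O\big(|F|\,b\ln(n/b^2)\big).$$

Our choice of $b$ gives $b\ln(n/b^2)=O(c_0\ln(1/c_0)\ln W)$. For small $c_0$, inequality (7) with $q=W$ therefore gives VC-dimension at least $|F|/2$.

For (b), take $F=X$ and $q=\lceil\varphi^{\sqrt n/t}\rceil$. By (1) and the central limit theorem, the subtracted term in (7), divided by $N$, tends to

$$t\,\mathbb E\max\{g-a,0\},\qquad a=t-1/t,$$

where $g$ is standard normal. The inequality $1-\Phi(z)\ge z\Phi'(z)/(1+z^2)$, valid for $z\ge0$, gives

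$$t\,\mathbb E\max\{g-a,0\}\le\frac{t\,\Phi'(a)}{1+a^2}\le\frac{4e}3\cdot\frac{\Phi'(t)}t\le8(1-\Phi(t)).$$

Here we used $\Phi'(a)\le e\Phi'(t)$ and $1+a^2\ge3t^2/4$. □

## 5. Margin-based results

We now allow real weights and normalize their 1-norm, as in [1]. Let $\operatorname{fat}(n,\gamma)$ be the largest size of a set $F\subseteq X$ with the following property: for every $\sigma\in\{-1,1\}^F$, some $w$ with $\|w\|_1\le1$ has $\sigma_xp_w(x)\ge\gamma$ for all $x\in F$.

General margin bounds, including [1, Theorem 5.1] and the tight bounds for arbitrary finite sets of voters [10], involve $1/\gamma^2$. They give no information at the margins near $2^{-n}$ considered here.

**Theorem 5.1.** *Fix $t\in\mathbb R$, and let $\gamma=2^{-n}\varphi^{-(t+o(1))\sqrt n}$. Then*

$$2^{-n}\operatorname{fat}(n,\gamma)\longrightarrow\Phi(t).$$

*The same holds if the condition $\|w\|_1\le1$ is strengthened to $|w_S|\le2^{-n}$ for all $S$.*

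Taking $t=0$ and rescaling, real weights in $[-1,1]$ shatter $(1/2+o(1))2^n$ points with margin 1. Theorem 3.1 therefore cannot be obtained from the size of the weights and the margin alone.

**Proof:** Put $W=1/(N\gamma)$, which need not be an integer.

*Upper bound.* We use a standard volume estimate for the convex hull of few points (compare [7]). Let $k_0$ be the number of singular values of $Z$ exceeding $1/(nW)$. By (1), $k_0=(\Phi(t)+o(1))N$.

Suppose $F$ is shattered with margin $\gamma$, and $k=|F|-k_0\ge1$. Let $Z_F$ consist of the rows of $Z$ indexed by $F$. The symmetric convex hull of its columns contains $[-\gamma,\gamma]^F$, as a comparison of support functions shows. Also, $Z_F$ has at most $k_0$ singular values exceeding $1/(nW)$. So there is a $k$-dimensional subspace of $\mathbb R^F$ onto which every column projects with length at most $1/(nW)$.

The projection of the cube has volume at least $(2\gamma)^k$. Indeed, its volume is $(2\gamma)^k$ times the sum of the absolute maximal minors of an orthonormal basis matrix, and the squares of those minors sum to 1. By Carathéodory's theorem, the projected hull is covered by the symmetric hulls of the $\binom Nk$ sets of $k$ projected columns. Hence

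$$(2\gamma)^k\le\binom Nk\frac{2^k}{k!\,(nW)^k}\le\left(\frac{2e^2N}{k^2nW}\right)^k,$$

so $k\le eN/\sqrt n$.

*Lower bound.* Let $L$ be spanned by the left singular vectors of $Z$ with singular value at least $n/W$. Its dimension is $k=(\Phi(t)+o(1))N$. The ball of radius $n\sqrt N$ about the origin in $L$ contains at least $n^k$ points at mutual distances at least $\sqrt N$. Their coordinatewise integer parts are distinct, and their images under $Z^{-1}$ have norm at most $W\sqrt N$.

Apply Lemma 4.2 twice with $M=I$, and then sort by parities. We obtain at least $n^k/162^N$ of these points such that:

- they lie in one grid cell of side $n$;
- their weight vectors lie in one grid cell of side $W$;
- their integer parts are congruent modulo 2.

Lemma 4.3, applied to the integer parts with $q=n$, gives a set of $k-O(N/\ln n)$ coordinates on which differences realize every sign pattern. There the integer parts differ by at least 2, so the values differ by at least 1. The corresponding differences of weight vectors have entries at most $W$ in absolute value. Dividing by $NW$ completes the proof. □

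**Proof of Theorem 1.1:** Part 1 follows from Theorem 3.1, since $r\to\infty$. Part 3 and the lower bound in part 2 follow from Theorem 4.1 and monotonicity in $W$.

For the upper bound in part 2, let $p_w$ represent a member of $\mathcal I(n,W)$, with $|w_\emptyset|\le NW$. Then $p_w-1/2$ represents the same function with margin $1/2$, and its weights have 1-norm at most $2NW$. Hence

$$\operatorname{VCdim}\mathcal I(n,W)\le\operatorname{fat}\big(n,1/(4NW)\big).$$

If $W\le\varphi^{t\sqrt n}$ for a fixed $t$, Theorem 5.1 bounds this by $(\Phi(t)+o(1))2^n$, and $\Phi(t)<1$. □
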